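# A Jump in the Minimax Risk of Linearly Binned Normal Regression With Three or More Predictors

Claude

*Autonomous unpublished manuscript*

Fast local linear smoothers replace the sample by linearly binned counts on a grid of spacing $\delta$. We ask how accurately any method can recover the regression function from these counts. Our model has $p$ predictors, normal errors with known constant variance, a regression function of Hölder smoothness $1<s\le2$, and an unknown design density bounded above and below. If $n\delta^{p+2}$ is bounded, a new exponentially tilted local linear fit attains the unbinned minimax rate $n^{-2s/(2s+p)}$. If $n\delta^{p+2}$ exceeds a certain power of $\log(1/\delta)$, the minimax risk has exact order $n^{-2s/(2s+p)}+\delta^{4s/(s+1)}$. For $p\ge3$, a logarithmic increase in sample size can therefore *raise* the minimax risk by a power of $1/\delta$. For $p\ge2$, the unbinned rate requires $n^{p/(p+2)}$ grid points, up to a logarithmic factor.

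KEY WORDS: Bandwidth selection; Exponential tilting; Linear binning; Local linear regression; Minimax lower bound; Moment matching.

## 1. INTRODUCTION

Local linear regression is valued because it adapts to the design (Fan 1992) and because it can be computed quickly. The speed usually comes from binning. One pass through the data produces two numbers at each grid point, a weighted count and a weighted response total, and the fit uses only these (Fan and Marron 1994; Wand 1994). Ruppert, Sheather, and Wand (1995, sec. 6) implemented their plug-in methodology for homoscedastic regression in this way, and expected it to carry over to several predictors.

Such a procedure might be improved by a better bandwidth selector, a better kernel, or a different smoother. The purpose of this article is to find the limit of these improvements when the linearly binned counts are kept.

The limit changes abruptly when the sample size $n$ passes $\delta^{-(p+2)}$. Take four predictors and a regression function with Lipschitz gradient, in the normal model of Section 2. With $n=\delta^{-6}$ observations, the minimax mean integrated squared error has order $\delta^3$. If $n$ is multiplied by a suitable power of $\log(1/\delta)$, the order deteriorates to $\delta^{8/3}$, and it stays there however many further observations are taken.

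The reason is that the counts do not record where the predictors lie within the cells, which causes a bias when the design density is rough. The missing information is contained in the *covariance of the noise* in neighboring response totals. Below the threshold it can be extracted. Above the threshold it can be concealed by the design, and one cannot return to a smaller sample after binning.

The closest earlier work assesses the effect of binning on specified estimators, mainly for smooth densities (Hall and Wand 1996; González-Manteiga, Sánchez-Sellero, and Wand 1996; Holmström 2000). We know of no published minimax lower bound for regression from linearly binned counts. Rough designs have recently been studied for variance estimation from unbinned data (Aronow and Lopatto 2026; Dobriban, Mukherjee, Robins, and Wang 2026).

Our lower bound uses priors with matching moments, as did Lepski, Nemirovski, and Spokoiny (1999). The idea of concealing a change in variance behind a random mean appears in Wang, Brown, Cai, and Levine (2008). Our estimator rests on the classical formula for tilting a normal law. It is similar in spirit to the conditional scores of Stefanski and Carroll (1987), which also remove unobserved predictor values from an estimating equation.

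Section 2 gives the model and the minimax rates. Section 3 constructs the estimator, Section 4 states the lower bound, and Section 5 draws the consequences. Section 6 concludes. The main proofs are in the Appendix.

## 2. REGRESSION FROM GRID COUNTS

Let
$$Y_i=m(X_i)+\sigma\varepsilon_i,\qquad i=1,\dots,n.$$
The $X_i$ are independent with density $f$ on $[0,1]^p$, and the $\varepsilon_i$ are independent standard normal variables, independent of the $X_i$. We assume only that $1/2\le f\le2$. For a fixed $1<s\le2$, the function $m$ belongs to the class $\mathcal M_s$ defined by
$$|m|\le1,\qquad|\nabla m|\le1,\qquad|\nabla m(x)-\nabla m(y)|\le|x-y|^{s-1}.$$

Let $1/\delta$ be an integer. For $l\in\mathbb Z^p$, put $g_l=\delta l$ and $W_l(x)=\prod_{r=1}^p(1-|x_r/\delta-l_r|)_+$. The *counts* are
$$c_l=\sum_iW_l(X_i),\qquad d_l=\sum_iW_l(X_i)Y_i.$$
The weights satisfy
$$\sum_lW_l(x)=1,\qquad\sum_lW_l(x)g_l=x.\tag{1}$$

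Write $N=n\delta^p$ and $\Lambda=\log(1/\delta)$. The minimax risk is
$$R(n,\delta)=\inf_{\hat m}\sup_{f,m}E\|\hat m-m\|_2^2,$$
where $\hat m$ ranges over all measurable functions of the counts and $\sigma$ is known. The letters $c$ and $C$ denote positive constants that may change from line to line. They do not depend on $n,\delta,f$, or $m$.

**Theorem 1.** *Fix $p\ge1$, $1<s\le2$, $\sigma>0$, and $A_0\ge1$. There is a constant $\kappa=\kappa(p)$ such that, for all sufficiently large $n$ and $1/\delta$,*
$$R(n,\delta)\asymp n^{-2s/(2s+p)}\qquad\text{if }n\delta^{p+2}\le A_0,\tag{2}$$
$$R(n,\delta)\asymp n^{-2s/(2s+p)}+\delta^{4s/(s+1)}\qquad\text{if }n\delta^{p+2}\ge\sigma^2\Lambda^{2\kappa}.\tag{3}$$

Even with the raw data and a uniform design, the minimax risk is at least $cn^{-2s/(2s+p)}$ (Stone 1982). The remaining inequalities are supplied by the next two sections.

## 3. A TILTED LOCAL LINEAR ESTIMATOR

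Nothing in this section requires $1/\delta$ to be an integer. Write $E_X$ and $\operatorname{cov}_X$ for moments given the design. If $m$ is affine with gradient $\beta_1$, then
$$E_Xd_l=c_lm(g_l)+\beta_1^Te_l,\qquad e_l=\sum_iW_l(X_i)(X_i-g_l).$$
The vector $e_l$ is not observed. To eliminate it, define
$$\bar Y_l=\frac{\sum_{|k-l|_\infty=2}d_k}{\sum_{|k-l|_\infty=2}c_k},\qquad Z_l=\sum_{|k-l|_\infty\le1}(g_k-g_l)(d_k-c_k\bar Y_l),$$
and let $w_l(t)=\exp(-t^TZ_l)$ for $t\in\mathbb R^p$.

We have $\operatorname{cov}_X(d_l,d_k)=\sigma^2\sum_iW_l(X_i)W_k(X_i)$, which vanishes if $|k-l|_\infty\ge2$. Hence (1) gives $\operatorname{cov}_X(d_l,Z_l)=\sigma^2e_l$. Because $(d_l,Z_l)$ is conditionally normal,
$$E_X\{w_l(t)d_l\}=E_X\{w_l(t)\}\,(E_Xd_l-\sigma^2t^Te_l).\tag{4}$$
The choice $t=\beta_1/\sigma^2$ cancels the unobserved term exactly.

Let $K\ge0$ be a nonzero Lipschitz kernel supported on $[-1/4,1/4]^p$. Given $x$ and a bandwidth $h$, let $x^*$ be the point of $[h/2,1-h/2]^p$ nearest to $x$, and put $K_l=K\{(g_l-x^*)/h\}$. Define $(\hat\beta_0(t),\hat\beta_1(t))$ as the minimizer of
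$$\sum_lK_l\,w_l(t)\,c_l\{d_l/c_l-\beta_0-\beta_1^T(g_l-x^*)\}^2.$$
Let $\hat m(x;t)$ be $\hat\beta_0(t)+\hat\beta_1(t)^T(x-x^*)$, truncated to $[-1,1]$. We use this formula on the observable event
$$\mathcal A=\{N/4\le c_l\le4N\text{ whenever }W_l\text{ is supported in }[0,1]^p\},$$
and set the estimate to zero otherwise.

Apart from these boundary and truncation conventions, $\hat m(x;0)$ is the usual binned local linear estimator. If $n\delta^{p+2}\ge1$ and both $h$ and $\delta/h$ are small, then
$$E\{\hat m(x;0)-m(x)\}^2\le C\{h^{2s}+(nh^p)^{-1}+\delta^4h^{-2}\}.\tag{5}$$
Taking $h=\max\{n^{-1/(2s+p)},\delta^{2/(s+1)}\}$ gives the upper bound in (3).

To choose the tilt, suppose that $\sigma\in[\sigma_0,\sigma_1]\subset(0,\infty)$, and let $\hat\sigma$ be any statistic with values in that interval. Let $\hat t=\hat t(x)$ be a measurable minimizer of $|\hat\beta_1(t)-\hat\sigma^2t|$ over $\mathcal T=[-\sigma_0^{-2},\sigma_0^{-2}]^p$.

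**Theorem 2.** *Let $1\le n\delta^{p+2}\le A_0$ and $h=n^{-1/(2s+p)}$. For large $n$, uniformly in $x$ and in the $f$ and $m$ of Section 2,*
$$E\{\hat m(x;\hat t)-m(x)\}^2\le C\{n^{-2s/(2s+p)}+\delta^2E(\hat\sigma-\sigma)^2\}.$$

If $n\delta^{p+2}<1$, first pass to spacing $j\delta$, where $j$ is the least integer with $n(j\delta)^{p+2}\ge1$. The coarse weights are linear combinations of the $W_l$, so the coarse counts are available. Theorem 2 with $\hat\sigma=\sigma$ now proves (2).

The variance need not be known if $\sum Y_i^2$ is retained, as it is in the implementation of Ruppert et al. (1995). Put
$$\hat\sigma^2=n^{-1}\Big(\sum_iY_i^2-\sum_{c_l>0}d_l^2/c_l\Big)=\min_{(a_l)}n^{-1}\sum_{i,l}W_l(X_i)(Y_i-a_l)^2.$$
Thus $\hat\sigma$ is a seminorm of the response vector. Its value at $(m(X_i))$ is at most $C\delta$. Its square at $(\varepsilon_i)$ falls short of $n^{-1}\sum\varepsilon_i^2$ by a nonnegative quantity with mean at most $C/N$. Under the conditions of Theorem 2, it follows that
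$$E(\hat\sigma-\sigma)^2\le C(\delta^2+N^{-1}+n^{-1})\le C\delta^2.$$
Truncation to $[\sigma_0,\sigma_1]$ preserves this bound. Since $\delta^4\le h^{2s}$, the rate is unaffected.

## 4. A LOWER BOUND THAT ALLOWS FOR BANDWIDTH SELECTION

A bandwidth selector may consult the raw data even when the final fit does not. To cover this case, we let an oracle that knows $m$ choose among many estimators.

**Theorem 3.** *Fix $p\ge1$, $1<s\le2$, and $\sigma_1>0$. There are positive constants $\kappa=\kappa(p)$, $c$, and $\delta_0$ with the following property. Suppose that*
$$\delta\le\delta_0,\qquad\Lambda^{-\kappa}\le\sigma\le\sigma_1,\qquad n\delta^{p+2}\ge\sigma^2\Lambda^{2\kappa}.$$
*If $\hat m_1,\dots,\hat m_I$ are functions of the counts and $I\le\exp\{c\delta^{-2/(s+1)}\}$, then in the model of Section 2,*
$$\sup_{f,m}E\min_{i\le I}\|\hat m_i-m\|_2^2\ge c\,\delta^{4s/(s+1)}.$$

The case $I=1$ completes the proof of Theorem 1. The general case shows that the bound survives any side information of at most $c\delta^{-2/(s+1)}$ bits. This includes a bandwidth matrix and a variance estimate computed from the raw data and stored to that precision.

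The proof starts with a family of designs and regression functions that have the same expected counts. That is not enough, because (4) shows that the fluctuations of the counts are informative. We therefore randomize $f$ and $m$ within each cell until the fluctuations also agree, in all moments up to order $\Lambda^3$.

## 5. CONSEQUENCES FOR BINNED SMOOTHING

Throughout this section the model is that of Section 2, and $\delta\to0$.

*Grid size.* For $p\ge2$ we have $2(2s+p)/(s+1)\le p+2$. The ratio of the second term of (3) to the first is therefore at least $(n\delta^{p+2})^{2s/(2s+p)}$, which diverges in that regime. So the unbinned rate is attainable with order $n^{p/(p+2)}$ grid points, and is not attainable with fewer than $n^{p/(p+2)}(\log n)^{-C}$. The exponent does not depend on $s$ and is always below one. By comparison, the bound (5) with $s=2$ calls for $n^{3p/(2p+8)}$ grid points, which gives no compression once $p\ge8$.

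*A larger sample can be worse.* At $n=\delta^{-(p+2)}$, the risk has order $\delta^{2s(p+2)/(2s+p)}$. For $p\ge2$ and every $n\ge\sigma^2\Lambda^{2\kappa}\delta^{-(p+2)}$, it has order $\delta^{4s/(s+1)}$. The ratio of the second order to the first is
$$\delta^{-2s(s-1)(p-2)/\{(s+1)(2s+p)\}},\tag{6}$$
which grows polynomially when $p\ge3$.

*Less noise can be worse.* Keep $n=\delta^{-(p+2)}$ and $p\ge3$, and reduce $\sigma$ from a constant to $\Lambda^{-\kappa}$. By Theorem 3, the minimax risk increases by at least a constant multiple of (6).

*Nonlinearity is necessary.* Consider any estimator $\sum_la_l(x)d_l$ whose coefficients depend on the data only through $(c_l)$. Given the design, its bias is free of the true $\sigma$ and its variance is proportional to $\sigma^2$. Its risk at a fixed $\sigma$ is thus at least its risk at $\sigma=\Lambda^{-\kappa}$. By Theorem 3, its maximum risk is at least $c\delta^{4s/(s+1)}$ whenever $n\delta^{p+2}\ge1$. At $n=\delta^{-(p+2)}$ and $p\ge3$, all such smoothers miss the minimax rate by at least the order of (6).

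## 6. CONCLUSION

We have determined the minimax rate for normal regression from linearly binned counts in every dimension, for $1<s\le2$, outside a logarithmic window of sample sizes. With three or more predictors, the risk rises polynomially across this window. At its lower end, tilting improves on every linear smoother. Above it, ordinary binned local linear regression is rate optimal, and bandwidth selection cannot remove the loss due to binning.

We have not determined the risk inside the window, and we have not tried to make $\kappa$ small. The identity (4) uses normality and constant variance. The results are asymptotic and worst-case over rough designs, so they do not settle the practical performance of tilting.

## APPENDIX: DERIVATION OF THE RISK BOUNDS

### Proof of (5) and Theorem 2

Here $N\ge\delta^{-2}$. Bernstein's inequality gives $P(\mathcal A^c)\le C\delta^{-p}e^{-cN}$, which is negligible because the loss is bounded. Fix a design in $\mathcal A$. For small $\delta/h$, every $W_k$ entering the fit is supported in $[0,1]^p$.

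Put $\beta_0=m(x^*)$, $\beta_1=\nabla m(x^*)$, and
$$v_l=(1,(g_l-x^*)^T/h)^T,\qquad r_l=d_l-c_l\{\beta_0+\beta_1^T(g_l-x^*)\}.$$
The normal equations give
$$\begin{pmatrix}\hat\beta_0(t)-\beta_0\\h\{\hat\beta_1(t)-\beta_1\}\end{pmatrix}=S(t)^{-1}U(t),$$
where
$$S(t)=\frac1{nh^p}\sum_lK_lw_l(t)c_lv_lv_l^T,\qquad U(t)=\frac1{nh^p}\sum_lK_lw_l(t)r_lv_l.$$
Taylor's theorem yields
$$E_Xr_l=\beta_1^Te_l+O(Nh^s),\qquad|e_l|\le CN\delta.\tag{A.1}$$

First take $t=0$. Riemann approximation shows that the eigenvalues of $S(0)$ are bounded below. The coordinates of $U(0)$ have conditional variance at most $C/(nh^p)$. Write $K_lv_l=\varphi(g_l)$, where $\varphi$ has Lipschitz constant $C/h$. By (1),
$$\sum_lK_lv_le_l^T=\sum_i\sum_lW_l(X_i)\{\varphi(g_l)-\varphi(X_i)\}(X_i-g_l)^T.$$
At most $Cnh^p$ observations contribute, each by $O(\delta^2/h)$. So $|E_XU(0)|\le C(h^s+\delta^2/h)$, and (5) follows.

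Now assume the conditions of Theorem 2. Then $N\delta^2\le A_0$, $Nh^{2s}=(\delta/h)^p$, and $h/\delta$ grows as a power of $n$. For $|k-l|_\infty\le2$, we have $E_Xd_k=c_k\{m(g_l)+O(\delta)\}$ and $\operatorname{var}_X(d_k)\le CN$. The conditional mean and covariance of $Z_l$ are therefore $O(N\delta^2)$. Thus $Z_l$ and $N^{-1/2}r_l$ are conditionally normal with bounded means and variances. By (4) and (A.1),
$$|E_XU(t)|\le C(h^s+\delta|\beta_1-\sigma^2t|),\qquad t\in\mathcal T.$$

Every $t$-derivative of $w_l(t)r_l$ of order at most $p$ has conditional second moment at most $CN$ on $\mathcal T$. Terms with $|l-l'|_\infty\ge6$ involve disjoint sets of errors. Each such derivative of $U$ consequently has conditional variance at most $C/(nh^p)=Ch^{2s}$. The Sobolev inequality
$$\sup_{\mathcal T}|g|^2\le C\sum_{|\nu|\le p}\int_{\mathcal T}|\partial^\nu g|^2$$
then shows that $\Xi=h^s+\sup_{\mathcal T}|U-E_XU|$ satisfies $E_X\Xi^2\le Ch^{2s}$.

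On $\mathcal T$ we have $w_l(t)\ge e^{-C|Z_l|}$. Substituting this lower bound in $S(t)$ gives a matrix whose conditional mean has eigenvalues bounded below. Apply Hoeffding's inequality to its entries, separately on each residue class of $l$ modulo 6. Outside an event of negligible probability $C\exp\{-c(h/\delta)^p\}$, we obtain, for all $t\in\mathcal T$,
$$|\hat\beta_0(t)-\beta_0|+h|\hat\beta_1(t)-\beta_1|\le C(\Xi+\delta|\beta_1-\sigma^2t|).\tag{A.2}$$

Put $t^*=\beta_1/\sigma^2\in\mathcal T$ and $D=|\beta_1-\sigma^2\hat t|$. The definition of $\hat t$ and (A.2) give
$$\begin{aligned}D&\le|\hat\beta_1(\hat t)-\beta_1|+|\hat\beta_1(t^*)-\beta_1|+C|\hat\sigma-\sigma|\\&\le C(\Xi+\delta D)/h+C|\hat\sigma-\sigma|.\end{aligned}$$
Since $\delta/h\to0$, it follows that $\delta D\le C(\Xi+\delta|\hat\sigma-\sigma|)$. Substitution in (A.2) proves the theorem. ∎

### A Moment-Matching Lemma

Write $F\equiv G$ if the Taylor series of $F$ and $G$ at $\zeta=0$ agree through total degree $J$.

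**Lemma.** *Fix $q$ and $C_0$, and let $J$ be a sufficiently large integer. Let $\Sigma$ be a symmetric $q\times q$ matrix with eigenvalues in $[0,C_0]$. Let $\mathcal E(\theta,\zeta)$ be entire on $\mathbb C^q\times\mathbb C^q$, with $\mathcal E(\theta,0)=0$. Suppose that its coefficient of $\zeta^\nu$ is a real polynomial in $\theta$ of degree at most $2|\nu|$, and that*
$$|\mathcal E(\theta,\zeta)|\le J^{-2q-1}\quad\text{for }|\theta|_\infty\le J^3,\ |\zeta|_\infty\le2J^2.\tag{A.3}$$
*Then there is a probability measure $\pi$ on $\{\theta\in\mathbb R^q:|\theta|\le CJ^{1/2}\}$ such that*
$$\int e^{\theta^T\zeta+\zeta^T\Sigma\zeta/2+\mathcal E(\theta,\zeta)}\,d\pi(\theta)\equiv F_*(\zeta):=e^{C_0\zeta^T\zeta/2}\prod_{r=1}^q\frac{\sinh\zeta_r}{\zeta_r}.$$

*Proof.* Put $\Gamma=C_0I_q-\Sigma$. Gauss–Hermite quadrature with $2J$ nodes in each coordinate, followed by multiplication by $\Gamma^{1/2}$, gives a random vector $\xi$ with $|\xi|\le CJ^{1/2}$ whose moments through degree $3J$ are those of $N(0,\Gamma)$. For a polynomial $g$ of degree at most $2J$,
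$$E\{e^{\xi^T\zeta}g(\xi)\}\equiv e^{\zeta^T\Gamma\zeta/2}Eg(\xi+\Gamma\zeta),$$
because this is an equality for the normal law and involves only the matched moments.

Take $\theta=\vartheta+\xi$ with $\vartheta\in[-1,1]^q$. The coefficients of $e^{\mathcal E}$ through degree $J$ in $\zeta$ have degree at most $2J$ in $\xi$. Hence
$$Ee^{\theta^T\zeta+\zeta^T\Sigma\zeta/2+\mathcal E(\theta,\zeta)}\equiv e^{C_0\zeta^T\zeta/2}e^{\vartheta^T\zeta}\{1+D(\vartheta,\zeta)\},$$
where $D(\vartheta,\zeta)=Ee^{\mathcal E(\vartheta+\xi+\Gamma\zeta,\zeta)}-1$. By (A.3) and Cauchy's inequality, the coefficients of $D$ satisfy $D_0=0$ and $|D_\nu(\vartheta)|\le2J^{-2q-1}(2J^2)^{-|\nu|}$.

For a real polynomial $g$ of degree at most $J$, let $\bar g$ be its average over $[-1,1]^q$, and define
$$Tg(\vartheta)=g(\partial_\zeta)\big[e^{\vartheta^T\zeta}\{1+D(\vartheta,\zeta)\}\big]_{\zeta=0}=g(\vartheta)+\sum_\nu D_\nu(\vartheta)\partial^\nu g(\vartheta).$$
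It suffices to find a law for $\vartheta$ under which $E\,Tg(\vartheta)=\bar g$ for every such $g$. Markov's polynomial inequality on the cube gives $\|\partial^\nu g\|_\infty\le J^{2|\nu|}\|g\|_\infty$. Therefore
$$\|Tg-g\|_\infty\le2^{q+1}J^{-2q-1}\|g\|_\infty.$$

If no such law exists, convex separation and $T1=1$ give a polynomial $g$ with $\bar g=0$, $\|g\|_\infty=1$, and $Tg>0$ on the cube. Then $g\ge-2^{q+1}J^{-2q-1}$, so $\max g=1$. By Markov's inequality, $g\ge1/2$ on a subcube of side $(2qJ^2)^{-1}$. Thus
$$\bar g\ge\tfrac12(4qJ^2)^{-q}-2^{q+1}J^{-2q-1}>0$$
for large $J$, a contradiction. ∎

### Proof of Theorem 3

The hypotheses imply that $N\ge\delta^{-2}$. We take $\delta$ sufficiently small throughout.

**Step 1: Matching the expected counts.** This step is univariate. Put
$$\eta=\delta\lceil\delta^{-(s-1)/(s+1)}\rceil\asymp\delta^{2/(s+1)}.$$
Let $B\asymp1/\eta$ be the number of intervals $[i\eta,(i+1)\eta]$ contained in $[1/8,3/8]$. Fix a nonzero $G\in C_c^\infty(0,1)$ that is odd about $1/2$, and a small constant $\epsilon>0$.

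For $\omega\in\{0,1\}^B$, indexed by these intervals, consider $\epsilon\eta^s\sum_i\omega_iG(x/\eta-i)$. Interpolate it linearly on the grid, and convolve the result with the uniform density on $[-\delta/4,\delta/4]$. Call the outcome $\Delta=\Delta_\omega$. These operations change the function by $o(\eta^s)$, and
$$\|\Delta^{(r)}\|_\infty\le C\epsilon\eta^{s-r},\qquad r=0,1,2.\tag{A.4}$$
Each bump stays within its interval and has integral zero by symmetry. On the middle half of the cell $[j\delta,(j+1)\delta]$, the function $\Delta$ is affine; denote its slope by $\Delta_j'$.

Let $F_j=\sum_{l\le j}\int\Delta W_l$. At most one bump contributes, so $|F_j|\le C\epsilon\eta^{s+1}\le C\epsilon\delta^2$. Also, $F_j=0$ unless the cell lies in $[1/8,3/8]$.

Choose $\psi\in C_c^\infty(1/4,1/2)$ with $\int\psi=\int u\psi=0$ and $\int u^2\psi=1$. On cell $j$, set
$$\gamma(x)=\frac{F_j}{\delta^2(1+\Delta_j')}\,\psi(x/\delta-j).$$
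Then $|\gamma|\le C\epsilon$. The integral of $\gamma(x)\{x+\Delta(x)\}$ over cell $j$ is $F_j$ against $W_{j+1}$ and $-F_j$ against $W_j$. Since $F_l-F_{l-1}=\int\Delta W_l$,
$$\int\big[\{1+\gamma(x)\}\{x+\Delta(x)\}-x\big]W_l(x)\,dx=0\quad\text{for all }l.\tag{A.5}$$
From now on, $\gamma$ and $\Delta$ are functions of $x_1$ on $[0,1]^p$. The product form of $W_l$ preserves (A.5).

**Step 2: Randomizing within cells.** Divide the responses by $\sigma$, so that the errors have unit variance. Put
$$\lambda=\frac1{2\sigma}\le\Lambda^\kappa,\qquad\tau=\frac1{\lambda\delta N^{1/2}}\le2\Lambda^{-\kappa},\qquad\rho=\delta^{(3s+1)/(2s+2)},\qquad J=\lceil\Lambda^3\rceil.$$
Both $\rho/\delta$ and $\eta^s/\rho$ have order $\delta^{(s-1)/(2s+2)}$.

Until Step 5, the design is a Poisson process with intensity $nf$, and $f$ need not integrate to one. Call a cell $\delta(j+[0,1)^p)$ *active* if it lies in $\{x_1\le1/2\}$. On the other cells, $f=1$ and the mean response is $\lambda x_1$.

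In an active cell, use the coordinate $u=x/\delta-j$. Integrals in Steps 2–4 are over $u\in[0,1]^p$ unless indicated otherwise. Let $\mathcal P$ be the space of polynomials of degree at most one in $u_1$ and at most two in each other variable. Let $\mathcal Q$ be the space of polynomials in $u_2,\dots,u_p$ of degree at most one in each variable. We identify polynomials with their coefficient vectors, with Euclidean norm $\|\cdot\|$, and put $q=\dim\mathcal P+2\dim\mathcal Q$.

For $\theta=(\theta_1,\theta_2,\theta_3)\in\mathcal P\times\mathcal Q\times\mathcal Q$, choose smooth functions $\phi_r$, depending linearly on $\theta_r$ and compactly supported in the open cell. We require $\phi_1,\phi_2$ to be supported in $\{1/4<u_1<1/2\}$ and $\phi_3$ in $\{1/2<u_1<3/4\}$. We also require
$$\int\phi_1(a+u_1^2b_1)=\theta_1^Ta,\qquad\int\phi_2(a+u_1^2b_1)=\theta_2^Tb_1,\qquad\int\phi_3(b_0+u_1b_1)=\theta_3^Tb_0$$
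for all $a\in\mathcal P$ and $b_0,b_1\in\mathcal Q$. Such functions exist because distinct monomials are linearly independent on every open set.

In the cell, take
$$f=1+\gamma+N^{-1/2}\phi_1+\tau\phi_2,\qquad E(Y\mid x)=\lambda x_1+\mu,\qquad\mu=\lambda\Delta+\rho N^{-1/2}\phi_3.$$
Each active cell has its own $\theta$, with $|\theta|\le CJ^{1/2}$. For small $\epsilon$ and large $\kappa$, we have $3/4\le f\le5/4$.

On the original response scale, the regression function is $m_\omega=(x_1+\Delta_\omega)/2$ plus a smooth term of size $o(\delta^2)$. The second derivatives of that term are $O(J^{1/2}\rho/\delta)=o(1)$. By (A.4), the regression function belongs to $\mathcal M_s$.

For $a\in\mathcal P$ and $b=b_0+u_1b_1$, define the cell statistic and a deterministic shift by
$$V_j(a,b)=\sum_{X_i\text{ in cell }j}\{a(u_i)+b(u_i)(Y_i-\lambda\delta j_1)\},$$
$$\ell_j(b)=N\lambda\int b\{\gamma\delta u_1+(1+\gamma)\Delta\},$$
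where $u_i=X_i/\delta-j$. We regard $V_j-\ell_j$ as a random element of $\mathbb Z\times\mathbb R^{q-1}$, whose first coordinate is the number of observations in the cell.

The cell contributes $V_j(W_l,0)$ to $c_l$ and $V_j(\lambda\delta j_1W_l,W_l)$ to $d_l$. The function $\gamma$ is orthogonal to $\mathcal P$, so (A.5) gives $\sum_j\ell_j(W_l)=0$. Thus the counts are a function of the vectors $V_j-\ell_j$ and the inactive data, and *this function does not depend on $\omega$*.

**Step 3: Matching the moments.** Given $\theta$, the cumulant generating function of $V_j$ is
$$\Psi(a,b)=N\int f(e^H-1),\qquad H=a+b(\lambda\delta u_1+\mu)+b^2/2.$$
Introduce
$$\tilde a=a+\lambda\delta u_1b_0+b_0^2/2+u_1b_0b_1\in\mathcal P,\qquad\zeta=(\zeta_1,\zeta_2,\zeta_3)=N^{1/2}(\tilde a,b_1,\rho b_0).$$
This invertible polynomial change of variables fixes the origin and does not depend on $\omega$ or $\theta$. It gives
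$$H=\tilde a+u_1^2(\lambda\delta b_1+b_1^2/2)+b\mu.$$

Let $\epsilon_*=\tau+\lambda\delta+\lambda\eta^s/\rho+\eta^{s-1}$. Then $N^{-1/2}\le\epsilon_*\le3\Lambda^{-\kappa}$. Write $O_*$ for a quantity bounded by $CJ^{C_1}\epsilon_*$ on the complex region in (A.3), where $C_1$ is an absolute constant. The defining properties of the $\phi_r$ yield
$$\begin{aligned}
N\int f\tilde a&=N\int\tilde a+\theta_1^T\zeta_1,\\
N\lambda\delta\int fu_1^2b_1&=N\lambda\delta\int(1+\gamma)u_1^2b_1+\theta_2^T\zeta_2,\\
N\int fu_1^2b_1^2&=\int(1+\gamma)u_1^2\zeta_2^2+O_*,\\
N\int fb\mu&=N\lambda\int(1+\gamma)b\Delta+\theta_3^T\zeta_3+N^{1/2}\lambda\int\phi_1b\Delta+\Delta'_{j_1}\theta_2^T\zeta_2.
\end{aligned}$$
The last line uses the facts that $f=1$ on the support of $\phi_3$ and that $\Delta$ is affine on the support of $\phi_2$. Its final two terms are $O_*$. Also, $N^{1/2}H=\zeta_1+O_*$, so
$$N\int f(e^H-1-H)=\tfrac12\int(1+\gamma)\zeta_1^2+O_*.$$

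Put $z=N^{1/2}(a,b)$ and $Q(z)=N\int(b_0^2/2+u_1b_0b_1)$, a fixed quadratic form in $z$. Collecting terms,
$$\Psi=N\int(a+\lambda\delta u_1b)+\ell_j(b)+Q(z)+\theta^T\zeta+\tfrac12\zeta^T\Sigma\zeta+\mathcal E(\theta,\zeta),\tag{A.6}$$
where $\zeta^T\Sigma\zeta=\int(1+\gamma)(\zeta_1^2+u_1^2\zeta_2^2)$ and $\mathcal E=O_*$.

The eigenvalues of $\Sigma$ lie in a fixed interval $[0,C_0]$. The remainder $\mathcal E$ is entire and vanishes at $\zeta=0$. Because $f$ and $\mu$ are affine in $\theta$, its coefficient of $\zeta^\nu$, $\nu\ne0$, has degree at most $|\nu|+1\le2|\nu|$. Choosing $\kappa>3(C_1+2q+1)$ ensures (A.3).

Draw $\theta$ from the measure supplied by the lemma, independently across active cells. Let $M_\omega(z)$ be the resulting moment generating function of
$$V_j(a,b)-\ell_j(b)-N\int(a+\lambda\delta u_1b).$$
Through degree $J$ in $z$, it agrees with $e^{Q(z)}F_*(\zeta(z))$, whatever $\omega$ is. In particular, the mean of $V_j-\ell_j$ is free of $\omega$, its covariance is $O(N)$, and the expected number of observations in the cell is exactly $N$.

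For complex $\|z\|\le2\Lambda$ we have $\|\zeta\|\le C\Lambda$, so (A.6) gives $|M_\omega(z)|\le\exp(C\Lambda^{5/2})$. The Schwarz lemma, applied on complex lines through the origin, now gives
$$|M_\omega(z)-M_0(z)|\le2^{-J}\exp(C\Lambda^{5/2})\le e^{-\Lambda^2},\qquad\|z\|\le\Lambda.\tag{A.7}$$

**Step 4: From moments to total variation.** Let $\Omega$ be the set of real $(a,b)$ for which the constant coefficient of $a$ lies in $[-\pi,\pi]$. Fix $\omega$ and $\theta$, and put $y=\lambda\delta u_1+\mu$. Then $|y|\le1$, and $f$ and $y$ have bounded gradients in $u$. The characteristic function of $V_j$ is
$$\Phi=\exp\Big\{N\Big(\chi-\int f\Big)\Big\},\qquad\chi(a,b)=\int fe^{i(a+by)-b^2/2}.$$
We first show that, on $\Omega$,
$$|\chi|\le C(1+\|(a,b)\|)^{-c},\qquad|\Phi|\le\exp[-cN\min\{1,\|(a,b)\|^2\}].\tag{A.8}$$

A nonzero polynomial $g$ of bounded degree satisfies $\operatorname{vol}\{u\in[0,1]^p:|g(u)|\le t\|g\|\}\le Ct^c$ (Carbery and Wright 2001). Hence $|\chi|\le C\int e^{-b^2/2}\le C\|b\|^{-c}$.

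Let $\alpha$ be the norm of the nonconstant coefficients of $a$, and choose $r$ with $\|\partial_ra\|\ge c\alpha$. The set where $|\partial_ra|\le\alpha^{1/2}$ has volume at most $C\alpha^{-c}$. On each line in direction $r$, its complement splits into a bounded number of intervals on which $\partial_ra$ is monotone. Integration by parts on these intervals gives
$$|\chi|\le C\alpha^{-c}+C(1+\|b\|)\alpha^{-1/2}.$$
Use this bound when $\|b\|\le\alpha^{1/4}$, and the preceding one otherwise. This proves the first part of (A.8).

For the second part, $|y|\le1$ implies the pointwise inequality
$$1-e^{-b^2/2}\cos(a+by)\ge c\{\min(1,b^2)+1-\cos a\}.$$
The integral of the right side is a fixed continuous function on $\Omega$ that vanishes only at the origin. Near the origin it is at least $c\|(a,b)\|^2$. At infinity it is bounded below, by the estimates just used. This proves (A.8).

Let $\Phi^\circ$ be the transform of the law restricted to the event that the cell contains at least $k_0$ observations, where $k_0$ is a large constant. The excluded probability is at most $Ce^{-cN}$. Apply
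$$\Big|e^w-\sum_{k<k_0}w^k/k!\Big|\le|w|^{k_0}\max(1,e^{\operatorname{Re}w})$$
with $w=N\chi$. By (A.8),
$$|\Phi^\circ|\le CN^{k_0}e^{-cN}\|(a,b)\|^{-q-1}\quad\text{when }\|(a,b)\|\ge1.$$

These bounds persist after shifting by $\ell_j$ and averaging over $\theta$. Write $\Phi^\circ_\omega$ for the resulting transform. Use (A.7) where $\|(a,b)\|\le\Lambda N^{-1/2}$, (A.8) from there to radius one, and the last bound beyond. Since $N\ge\delta^{-2}$,
$$\int_\Omega|\Phi^\circ_\omega-\Phi^\circ_0|\le CN^{-q/2}e^{-c\Lambda^2}.$$
By Fourier inversion on $\mathbb Z\times\mathbb R^{q-1}$, the same bound holds for the uniform distance between the corresponding densities.

Integrate over a box of half-width $tN^{1/2}$ about the common mean, and use Chebyshev's inequality outside it. The total variation distance between the laws of $V_j-\ell_j$ under $\omega$ and $0$ is at most
$$C(t^qe^{-c\Lambda^2}+t^{-2}+e^{-cN}).$$
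Taking $t=\exp(c'\Lambda^2)$ with $c'$ small makes this at most $Ce^{-c\Lambda^2}$. The joint laws over all active cells are thus within $C\delta^{-p}e^{-c\Lambda^2}=o(1)$, uniformly in $\omega$.

**Step 5: Fixing the sample size.** Let $T'$ and $T''$ be the numbers of active and inactive observations. They are independent, and $T''$ is Poisson with mean $nv$ for some $v\in[1/2,2/3]$. By Step 3, $ET'=n(1-v)$ and $\operatorname{var}(T')\le Cn$.

Conditioning on $T'+T''=n$ reweights the law of the active statistics by $n^{1/2}P(T''=n-T'\mid T')$. This weight is the same function for every $\omega$. It is bounded, and its mean is bounded below, by Stirling's formula and Chebyshev's inequality. Conditioning therefore multiplies the total variation bound by at most a constant. The conditional law of the inactive data, given the active statistics, is free of $\omega$.

It follows that the conditional laws $P_\omega$ of the counts are uniformly within $o(1)$ of $P_0$. Given the cell parameters and the total $n$, the observations form an independent sample with design density $f/\int f\in[1/2,2]$. Thus each $P_\omega$ is a mixture of laws from the model of Section 2.

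By the Varshamov–Gilbert bound (Tsybakov 2009, lemma 2.9), there are at least $2^{B/8}$ vectors $\omega$ at mutual Hamming distance at least $B/8$. The corresponding $m_\omega$ are separated in $L_2$ by at least $4r$, where $r=c\eta^s$. Every regression function in the $\omega$th mixture is within $r$ of $m_\omega$.

Let $\mathcal B_\omega$ be the event that $\|\hat m_i-m_\omega\|_2<2r$ for some $i\le I$. At most $I$ of these events occur together. If $I\le2^{B/8}/4$, then some $\omega$ has $P_0(\mathcal B_\omega)\le1/4$, and hence $P_\omega(\mathcal B_\omega)\le1/2$. Under that mixture,
$$E\min_{i\le I}\|\hat m_i-m\|_2^2\ge r^2/2.$$
Since $B\asymp\delta^{-2/(s+1)}$ and $r^2\asymp\delta^{4s/(s+1)}$, the theorem follows. ∎
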